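# What Can Arbitrarily Deep Convolutions on Graphs Express?

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep graph convolutional networks (GCNs) are known to over-smooth when they are linear or when their weights are small. What they can compute otherwise has remained open. We determine exactly which continuous functions on a finite family of undirected graphs can be approximated at arbitrarily large depth with weights of spectral norm below $s$. The characterization holds for all but finitely many $s$, for every non-affine Lipschitz activation, and for any fixed bank of spectral filters. It is given by a spectral variant of color refinement. Every function that passes this test is approximated by a network in which one layer can be repeated indefinitely, even when every layer is perturbed by small adversarial noise.

As a consequence, the over-smoothing condition $s\lambda<1$ of Oono and Suzuki marks a sharp transition. On almost every graph, deep GCNs with mean aggregation cannot distinguish any two nodes if $s\lambda<1$. If $s\lambda>1$, they approximate every continuous function that maps node-constant inputs to node-constant outputs. No residual connection, normalization, or second computational graph is needed. For finite data and invertible aggregation, five ReLU channels attain the optimal product of weight norms up to a constant factor.

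## 1 Introduction

### 1.1 Motivation

The accuracy of message-passing neural networks (MPNNs) often drops with depth, even on the training set. A common explanation is that repeated aggregation destroys the information in the node representations.

Two results support this view. Let $\lambda$ be the second largest eigenvalue modulus of the aggregation matrix. Oono and Suzuki (2020) prove that a ReLU GCN of depth $L$ with weights of norm at most $s$ approaches a smooth subspace at the rate $(s\lambda)^L$. They leave the regime of large $s\lambda$ open. Roth (2026) removes the condition on the weights for linear networks, whose normalized representations collapse to rank one, and proposes multiple computational graphs as a remedy. He leaves the non-linear case open.

Trained networks are non-linear and need not have small weights. For them, neither result says whether depth limits what the model can represent.

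### 1.2 Research Questions

**Research Question 1.** *Which functions can a non-linear graph convolutional network represent at arbitrarily large depth, and how does this depend on the size of its weights?*

**Research Question 2.** *Does a deep GCN need a change of architecture to avoid rank collapse and remain expressive?*

### 1.3 Main Contributions

Theorem 5.4 answers the first question. We define an equivalence relation on nodes that depends on the graphs, their features, the norm bound, and the parity of the depth. A continuous function can be approximated at unbounded depth if and only if it respects this relation. The representable class therefore changes at only finitely many norm bounds, which are determined by the spectra of the graphs.

For the second question, we show that on every connected, non-complete graph a bias-free ReLU GCN with one shared weight matrix can avoid rank collapse as soon as $s\lambda>1$ (Corollary 6.1). For almost every graph, we obtain the following classification for mean aggregation with biases (Theorems 6.3 and 6.4).

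| Weight norm | Continuous functions representable at unbounded depth |
|---|---|
| $s<1$ | constants |
| $1<s<1/\lambda$ | all functions whose output is the same at every node |
| $s>1/\lambda$ | all functions that map node-constant inputs to node-constant outputs |

On finite data, the thresholds are attained with five channels (Theorem 7.2).

These results concern the existence of weights for a given finite family of graphs. We do not claim that training finds these weights.

### 1.4 Outline

Section 2 fixes the setting and Section 3 reviews related work. Section 4 identifies the information that every deep network loses. Section 5 shows that all other information can be kept. Section 6 treats the GCN, and Section 7 treats narrow networks.

## 2 Fundamentals

### 2.1 Convolutions on Graphs

A *graph* on $n$ nodes is given by commuting aggregation matrices $A_1,\dots,A_r\in\mathbb R^{n\times n}$. We require them to be self-adjoint for an inner product $(x,y)_m=\sum_v m_vx_vy_v$ with positive node weights $m_v$.

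For an undirected graph, let $\hat A$ be its adjacency matrix with self-loops and $D$ the corresponding degree matrix. The case $r=1$ covers sum aggregation $\hat A$, the GCN matrix $A_{\rm sym}=D^{-1/2}\hat AD^{-1/2}$ (Kipf and Welling, 2017), and mean aggregation $P=D^{-1}\hat A$. Larger $r$ covers a separate root weight $(I,P)$, polynomial filters, and the MIMO graph convolution of Roth (2026).

We fix a finite family of graphs with the same $r$, for example all graphs up to a given size. An *input* is a graph of the family with features $X\in\mathbb R^{n\times d}$. A *target* $f$ assigns a matrix in $\mathbb R^{n\times c}$ to each input and is continuous in $X$. We treat a finite set of inputs as one input on the disjoint union of their graphs.

The activation $\sigma\colon\mathbb R\to\mathbb R$ is any non-affine function whose smallest Lipschitz constant is $1$, such as ReLU or $\tanh$. Other Lipschitz constants only rescale the thresholds. Write $\mathbf A(H)=[A_1H,\dots,A_rH]$. A *network* of depth $L$ computes

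$$H^0=\sigma(XW_0+\mathbf 1b_0^\top),\qquad H^l=\sigma\big(\mathbf A(H^{l-1})W_l+\mathbf 1b_l^\top\big)\quad(1\le l\le L),\qquad F=H^LW_{L+1}.$$

Widths and biases are arbitrary, and the parameters are shared by all inputs.

We write $\|W\|$ for the spectral norm and $\|H\|_m$ for the Frobenius norm with node weights $m$. Unless a norm is named, distances between representations are measured by the largest entry.

The matrix $G=\sum_kA_k^2$ is positive semi-definite, and

$$\|\mathbf A(H)\|_m^2=(H,GH)_m.\tag{1}$$

We call the square roots of its eigenvalues, over all graphs of the family, the *gains*. For $r=1$, these are the eigenvalue moduli of the aggregation matrix.

### 2.2 Partitions

A *partition space* consists of all vectors that are constant on the classes of some partition of the nodes. For a subspace, vector, or matrix $\mathcal S$, let $\langle\mathcal S\rangle$ be the smallest partition space containing it or its columns. For a subspace, set

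$$\mathbf A\mathcal S=A_1\mathcal S+\dots+A_r\mathcal S,\qquad\Phi(\mathcal S)=\langle\mathbf A\mathcal S\rangle .$$

The map $\Phi$ is one round of weighted color refinement in which nodes do not automatically keep their own color. In every network, the columns of $H^l$ lie in $\Phi^l\langle X\rangle$.

A pair $(\mathcal C_0,\mathcal C_1)$ of partition spaces is *stable* if $\mathbf A\mathcal C_0\subseteq\mathcal C_1$ and $\mathbf A\mathcal C_1\subseteq\mathcal C_0$. Indices of pairs are read modulo $2$. Intersections of stable pairs are stable. Hence there is a smallest stable pair containing any two given subspaces, and it is found by splitting classes until both inclusions hold.

## 3 Related Work

**Conditions for Collapse.** Li et al. (2018) identified over-smoothing in the linear aggregation step. Oono and Suzuki (2020), Cai and Wang (2020), and Wu et al. (2023) prove it for non-linear networks under bounds on the weights. Scale-free results for linear networks are due to Di Giovanni et al. (2023), Roth and Liebig (2023), and Chen et al. (2025). Zhang et al. (2025) also treat non-linear networks with non-negative weights. Our Proposition 4.4 adapts the contraction argument of Oono and Suzuki to a different pair of subspaces.

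**Escaping Collapse.** Oono and Suzuki also discuss the strictness of their bound and give a counterexample to an earlier claim about the limiting rank. Cong et al. (2021) argue that deep GCNs remain expressive. Epping et al. (2024) find a phase without over-smoothing in infinitely wide random GCNs. Turan et al. (2026) obtain stable non-zero fixed points for smooth odd activations by a bifurcation argument. These works show that collapse can fail, but they do not identify the functions that remain representable under a norm bound.

**Expressivity.** Xu et al. (2019) and Morris et al. (2019) relate MPNNs to color refinement. Azizian and Lelarge (2021) turn such separation results into approximation theorems. Geerts et al. (2021) show that the weight a node gives to its own state matters. This theory does not constrain the weight norms as the depth grows.

**Techniques.** Our interpolation lemma uses the classical mollification argument for ridge functions (Pinkus, 1999). Restoring a discrete signal periodically goes back to von Neumann (1956). Lu et al. (2021) use shifted grids to handle the discontinuities of rounding. Kidger and Lyons (2020) use channels as registers in narrow networks.

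## 4 Understanding Which Information Is Lost

*We define the equivalence relation of our main theorem and show that no deep network separates equivalent nodes.*

Throughout this section, we fix a finite set of inputs with joint feature matrix $X$.

### 4.1 Repeated Refinement

We will use the following fact.

**(F)** *A subspace $\mathcal C$ that is invariant under $G^j$ for some $j\ge1$ is invariant under every function of $G$. If, in addition, $x$ lies in the range of some $A_k$ and $G^ix\in\mathcal C$ for some $i\ge0$, then $x\in\mathcal C$.*

Indeed, the spectrum of $G$ is non-negative, so every function of $G$ is a polynomial in $G^j$. Since $\ker G=\bigcap_k\ker A_k$, the range of $A_k$ lies in the range of $G$. The second claim follows by applying the pseudo-inverse of $G^i$. Fact (F) applies to both members of any stable pair.

A single round of $\Phi$ can merge classes. However, every distinction that is present after at least one round eventually returns at all depths of the same parity.

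**Lemma 4.1 (Refinement stabilizes up to parity).** Let $\mathcal U$ be a partition space, and let $(\mathcal C_0,\mathcal C_1)$ be the smallest stable pair with $\mathbf A\mathcal U\subseteq\mathcal C_1$. Then $\Phi^l(\mathcal U)\subseteq\mathcal C_l$ for all $l\ge1$, with equality for all large $l$.

*Proof.* Put $\mathcal U_l=\Phi^l(\mathcal U)$. The inclusion follows by induction. There are finitely many partitions, so the sequence is eventually periodic with some even period $2j$. Since $G\,\mathcal U_l\subseteq\mathcal U_{l+2}$, the space $\mathcal U_l$ is invariant under $G^j$ for large $l$.

For such $l$, let $0\le i<l$ with $l-i$ odd. Then $G^{(l-i-1)/2}\mathbf A\mathcal U_i\subseteq\mathcal U_l$. By (F), $\mathbf A\mathcal U_i\subseteq\mathcal U_l$, and hence $\mathcal U_{i+1}\subseteq\mathcal U_l$.

Taking $i=l-3$ shows that the even and odd subsequences are eventually increasing, and thus eventually constant. Their limits form a stable pair. Taking $i=0$ shows that the odd limit contains $\mathbf A\mathcal U$. Minimality gives equality. ∎

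### 4.2 A Spectral Refinement Test

For $s>0$, let $\Pi$ be the orthogonal projection onto the eigenspaces of $G$ with gain larger than $1/s$. These are the components whose decay weights of norm below $s$ can compensate.

**Definition 4.2 (Spectral refinement).**

1. Let $(\mathcal Z_0,\mathcal Z_1)$ be the smallest stable pair with $\mathbf A\langle X\rangle\subseteq\mathcal Z_1$.
2. Let $\mathcal S_p=\Pi\mathcal Z_p$ for $p\in\{0,1\}$.
3. Let $(\mathcal B_0,\mathcal B_1)$ be the smallest stable pair with $\mathcal S_0\subseteq\mathcal B_0$ and $\mathcal S_1\subseteq\mathcal B_1$.

Two nodes, of the same input or of different inputs, are *$(s,p)$-equivalent* if they lie in the same class of $\mathcal B_p$. A target is *$(s,p)$-admissible* if it assigns equal rows to $(s,p)$-equivalent nodes.

The test refines, discards the quickly decaying components, and refines again. Part (iii) of the next lemma shows that the equivalence of two nodes does not depend on which other inputs are included.

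**Lemma 4.3 (Properties of the test).**

1. $\mathcal S_p\subseteq\mathcal B_p\subseteq\mathcal Z_p$ and $\mathbf A\mathcal S_p=\mathcal S_{p+1}$.
2. $\Phi^l\langle X\rangle=\mathcal Z_l$ and $\Phi^l\langle\mathcal S_0\rangle=\mathcal B_l$ for all large $l$.
3. Restricting $\mathcal Z_p$, $\mathcal S_p$, and $\mathcal B_p$ to a subset of the inputs gives the corresponding spaces of that subset.

*Proof.* (i) By (F), $\mathcal S_p\subseteq\mathcal Z_p$, so minimality gives $\mathcal B_p\subseteq\mathcal Z_p$. As $\Pi$ commutes with every $A_k$, we have $\mathbf A\mathcal S_p\subseteq\mathcal S_{p+1}$. The matrix $G$ maps $\mathcal S_{p+1}$ injectively into itself. Thus $\mathcal S_{p+1}=G\mathcal S_{p+1}\subseteq\mathbf A\mathcal S_p$.

(ii) By (i), a stable pair satisfies $\mathbf A\langle\mathcal S_0\rangle\subseteq\mathcal C_1$ if and only if it contains $(\mathcal S_0,\mathcal S_1)$. Both claims now follow from Lemma 4.1.

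(iii) The operations $\langle\cdot\rangle$, $\mathbf A$, and $\Pi$ commute with restriction. Apply (ii). ∎

**Proposition 4.4 (Equivalent nodes merge).** Let $g$ be the largest gain. Let $\nu$ be the largest gain that is at most $1/s$, or $0$ if there is none. For every network of depth $L\ge2$, the $\|\cdot\|_m$-distance from $F$ to the matrices with columns in $\mathcal B_L$ is at most

$$g\,\nu^{L-1}\,\|X\|_m\prod_{l=0}^{L+1}\|W_l\|.$$

*Proof.* Write $H^l=\bar H^l+R^l$, where $\bar H^l$ is the column-wise orthogonal projection onto $\mathcal B_l$. Comparing $H^0$ with $\sigma(\mathbf 1b_0^\top)$ gives $\|R^0\|_m\le\|X\|_m\|W_0\|$.

The matrix $\sigma(\mathbf A(\bar H^l)W_{l+1}+\mathbf 1b_{l+1}^\top)$ has columns in $\mathcal B_{l+1}$. As $\sigma$ is $1$-Lipschitz,

$$\|R^{l+1}\|_m\le\|\mathbf A(R^l)\|_m\,\|W_{l+1}\|.$$

For $l=0$, we use $\|\mathbf A(R^0)\|_m\le g\|R^0\|_m$. For $l\ge1$, each column $x$ of $R^l$ lies in $\mathcal Z_l$ by Lemmas 4.1 and 4.3. It is orthogonal to $\Pi x\in\mathcal B_l$, so $\Pi x=0$. By (1), $\|\mathbf A(R^l)\|_m\le\nu\|R^l\|_m$. The readout contributes the factor $\|W_{L+1}\|$. ∎

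**Example 4.5 (Several thresholds).** On the nodes $\{-1,1\}^a$, let the aggregation be the Markov matrix that flips coordinate $i$ with probability $\pi_i>0$ and otherwise stays. Assume $\sum_i\pi_i<1/2$. The product of the coordinates in a set $I$ is an eigenvector with eigenvalue $1-2\sum_{i\in I}\pi_i$. For an input with distinct rows, $\mathcal B_p$ consists of the functions of those coordinates with $s(1-2\pi_i)>1$. Distinct $\pi_i$ therefore give $a$ distinct thresholds.

**Example 4.6 (Parity matters).** Use $P$ on the cycle $1,2,3,4$, and let $X$ be the indicator of node $1$. The classes of $\mathcal Z_0$ are $\{1\}$ and $\{2,3,4\}$. Those of $\mathcal Z_1$ are $\{3\}$ and $\{1,2,4\}$. For $s>3$, we have $\mathcal B_p=\mathcal Z_p$, so the two parities give incomparable relations.

## 5 Preventing All Other Information Loss With Error Correction

*We prove the converse of Proposition 4.4. The network rounds its input, stores it in the slowly decaying components, and periodically restores it.*

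### 5.1 Interpolation With Vanishing Derivative

A *shallow map* is a map $\varphi(y)=\sigma(yU+b^\top)V$, applied to each row of a matrix. A *step* is a map

$$\Gamma(Y)=\mathbf A\big(\sigma(YU+\mathbf 1b^\top)\big)V ,$$

and its *cost* is $\|U\|\|V\|$. Equivalently, a step has the form $\sum_kA_k\varphi_k(Y)$ with shallow maps $\varphi_k$. All steps are Lipschitz. A composition of $L$ steps followed by a shallow map is a network of depth $L$, with $W_0=U_0$, $W_l=V_{l-1}U_l$, and $W_{L+1}=V_L$.

We may replace each neuron of layer $l$ by $k_l$ copies and divide its outgoing weights by $k_l$. This *duplication* preserves the computed map and changes the norms to

$$\|W_l\|\sqrt{k_l/k_{l-1}},\tag{2}$$

where $k_{-1}=k_{L+1}=1$.

**Lemma 5.1 (Flat interpolation).** Given distinct points $y_1,\dots,y_N$ and arbitrary values, there is a bounded shallow map that takes these values and has derivative zero at every $y_i$.

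*Proof.* It suffices to treat scalar values. Since $\sigma$ is continuous and not affine, $\psi(t)=\sigma(t+h)-\sigma(t)$ is non-constant for some $h$. This function is bounded and Lipschitz.

Consider the functions $y\mapsto\psi(y\cdot u+b)$ for which $\psi$ is differentiable at every $y_i\cdot u+b$. Suppose their values and gradients at the $y_i$ do not span all possible data. Then there are scalars $\alpha_i$ and vectors $\beta_i$, not all zero, with

$$\sum_i\big[\alpha_i\psi(y_i\cdot u+b)+(\beta_i\cdot u)\,\psi'(y_i\cdot u+b)\big]=0$$

for every $u$ and almost every $b$. By mollifying in $b$, we may assume that $\psi$ is smooth, bounded, and non-constant, and that the identity holds everywhere. No derivative of such a $\psi$ vanishes identically.

Replace $u$ by $\tau u$, differentiate $j\geq0$ times at $\tau=0$, and choose $b$ with $\psi^{(j)}(b)\ne0$. This shows that the functional $q\mapsto\sum_i[\alpha_iq(y_i)+\beta_i\cdot\nabla q(y_i)]$ vanishes on every $q(y)=(y\cdot u)^j$. These functions span all polynomials. Polynomials can take arbitrary values and gradients at finitely many points, so all $\alpha_i$ and $\beta_i$ vanish. This is a contradiction. ∎

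**Lemma 5.2 (Flat compositions of steps).** Let $l\ge1$, and let $T$ have columns in $\mathbf A\Phi^{l-1}\langle Y\rangle$. There is a composition of $l$ steps that maps $Y$ to $T$, has derivative zero at $Y$, and has a bounded first step.

*Proof.* For $l=1$, write $T=\sum_kA_kT_k$, where each $T_k$ has columns in $\langle Y\rangle$. Each row of $T_k$ is a function of the corresponding row of $Y$, so Lemma 5.1 provides $\varphi_k$. For $l>1$, first map $Y$ to a matrix whose columns span $\mathbf A\langle Y\rangle$. Its partition space is $\Phi\langle Y\rangle$, and induction applies. ∎

### 5.2 A Stable Memory

Fix a finite set of inputs. Let the columns of $Y_p$ be an orthonormal basis of $\mathcal S_p$. If these spaces are zero, let $Y_p$ be a single zero column. A *$\delta$-orbit* of a step is an orbit in which the state is perturbed by at most $\delta$ after each application.

**Proposition 5.3 (Memory).** For every sufficiently small $\rho>0$, there are a step $\Gamma$ with $\|VU\|<s$, a state $Y_*$ with columns in $\mathbf A\mathcal B_1$, and $\delta>0$ with the following properties.

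1. On every $\delta$-orbit that starts within $\delta$ of $Y_*$, a fixed block of columns is within $\rho$ of $Y_0$ at all even times.
2. The $\delta$-orbits that start in any given bounded set are uniformly bounded.

*Proof.* **Transport.** Choose $\kappa>1/s$ such that every gain above $1/s$ is at least $\kappa$. Let $Y_p^*$ be the adjoint of $Y_p$. Let $M_p$ be the vertical stack of the matrices $Y_p^*A_kG^{-1}Y_{p+1}$, where $G$ is inverted on $\mathcal S_{p+1}$. The columns of $A_kG^{-1}Y_{p+1}$ lie in $\mathcal S_p$. Hence

$$\mathbf A(Y_p)M_p=Y_{p+1},\qquad |M_pz|^2=(G^{-1}Y_{p+1}z,\,Y_{p+1}z)_m\le\kappa^{-2}|z|^2 .$$

The essential supremum of $|\sigma'|$ is $1$. We can thus choose $\beta$ such that $a=\sigma'(\beta)$ exists and $\gamma=1/(|a|\kappa)<s$. For $\eta>0$, define the transport step

$$Y\longmapsto\mathbf A\!\left(\frac{\sigma(\beta+\eta Y)-\sigma(\beta-\eta Y)}{2\eta a}\right)M_p .$$

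Its incoming matrix has norm $\sqrt2\eta$, and its outgoing matrix has norm at most $\sqrt2/(2\eta|a|\kappa)$. Its cost is therefore at most $\gamma$ for every $\eta$. As $\eta\to0$, it converges to $Y\mapsto\mathbf A(Y)M_p$, uniformly on bounded sets.

**Restoration.** For a large even $l$, Lemma 4.3 gives

$$\mathcal S_0=\mathbf A\mathcal S_1\subseteq\mathbf A\mathcal B_1=\mathbf A\Phi^{l-1}\langle Y_0\rangle .$$

By Lemma 5.2, there is a composition $\Theta$ of $l$ steps with $\Theta(Y_0)=Y_0$, derivative zero at $Y_0$, and a bounded first step. Let $C_\Theta$ be the product of its costs.

Follow $\Theta$ by an even number $t$ of transport steps, with $p=0,1,0,1,\dots$. Choose $t$ so large that $C_\Theta\gamma^t<s^q$, where $q=l+t$. Call the resulting cycle $\Psi=\Gamma_{q-1}\circ\dots\circ\Gamma_0$.

Let $\Lambda$ be the composition of the $t$ limiting linear maps. Then $\Lambda\circ\Theta$ fixes $Y_0$ and has derivative zero there. For small $\rho$, it maps the ball of radius $\rho$ around $Y_0$ into the ball of radius $\rho/4$. Choose $\eta$ so small that $\Psi$ maps the former ball into the ball of radius $\rho/2$.

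**Balancing.** Read the indices of the cycle modulo $q$. The product of its costs is below $s^q$, so there are positive numbers $\omega_j\ge\|V_{j-1}U_j\|$ with geometric mean $\bar\omega<s$. The cyclic equations $k_j/k_{j-1}=(\bar\omega/\omega_j)^2$ have a positive real solution. Scale it up and round it to integers. By (2), duplication then gives $\|V_{j-1}U_j\|<s$ for every $j$.

**A single step.** Let $\Gamma$ act on $q$ blocks of columns by applying $\Gamma_j$ to block $j$ and writing the result to block $j+1$. After a permutation of its rows and columns, the matrix $VU$ of this step is block diagonal with blocks $V_{j-1}U_j$. Thus $\|VU\|<s$.

In $Y_*$, let block $0$ be $Y_0$, let each even block $j\geq2$ be $\Gamma_{j-1}\circ\dots\circ\Gamma_0(Y_0)$, and let the odd blocks be zero. A step maps matrices with columns in $\mathcal B_i$ to matrices with columns in $\mathbf A\mathcal B_i\subseteq\mathcal B_{i+1}$. So $Y_*$ has columns in $\mathbf A\mathcal B_1$.

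The contents of different blocks never interact. Over at most $q$ steps, perturbations move each of them by at most $C\delta$, for a constant $C$. Choose $\delta$ with $C\delta\le\rho/2$. The content of every even block is then within $\rho$ of $Y_0$ on its first visit to block $0$, and by induction on every later visit. At even times, block $0$ holds a content that started in an even block. This proves the first property.

The second property holds because every content passes through the bounded step $\Gamma_0$ once in $q$ steps. ∎

Restoration may be expensive, but its vanishing derivative lets us apply it as rarely as we like. Its cost therefore has no effect on the threshold.

### 5.3 The Characterization

**Theorem 5.4 (Expressive power at unbounded depth).** Let $p\in\{0,1\}$, and let $s>0$ be such that $1/s$ is not a gain. For a target $f$, the following are equivalent.

**(a)** The target is a pointwise limit of networks whose depths $L\equiv p\pmod 2$ tend to infinity and whose weights satisfy $\prod_{l=0}^{L+1}\|W_l\|\le s^L$.

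**(b)** The target is $(s,p)$-admissible.

**(c)** For every compact set $K$ of inputs and every $\varepsilon>0$, there are constants $\delta,C>0$ and a network with a distinguished layer, whose depth has parity $p$, such that the following holds after inserting any even number of further copies of that layer.

- All weight matrices after the node-wise encoder $W_0$ have norm below $s$.
- On $K$, the output is within $\varepsilon$ of $f$, and all representations are bounded by $C$.
- Both bounds persist when every $H^l$ is perturbed arbitrarily by at most $\delta$.

The implications (b)⇒(c)⇒(a) hold for every $s>0$.

*Proof.* **(a)⇒(b).** We have $s\nu<1$. Apply Proposition 4.4 to the one or two inputs that contain a pair of equivalent nodes. The difference of their outputs is $O((s\nu)^L)$ and tends to zero.

**(c)⇒(a).** The repeated matrix has norm below $s$, so the product of all norms is at most $s^L$ after enough repetitions. Let $K$ exhaust the inputs and let $\varepsilon\to0$.

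**(b)⇒(c).** Enlarge $K$ to all inputs with entries in $[-R,R]$. Choose $h$ with $R/h\in\mathbb N$ such that changing the features by at most $h$ within $K$ changes $f$ by at most $\varepsilon/3$. Call the finitely many inputs of $K$ with entries in $h\mathbb Z$ the *grid inputs*. Let $X_h$ be their joint feature matrix, and form $\mathcal Z$, $\mathcal S$, $\mathcal B$, and $Y_0$ for them.

*A network for the grid.* By admissibility and Lemma 4.3(iii), the matrix of target values on the grid has columns in $\mathcal B_p$. For a large $l\equiv p$, Lemmas 4.3 and 5.2 give $l$ steps that map $Y_0$ to a matrix with partition space $\mathcal B_p$. By Lemma 5.1, a bounded shallow map $\varphi_{\rm out}$ sends this matrix to the target values. Call this composition the decoder.

Choose $\rho$ so small that moving the input of the decoder by $\rho$ moves its output by at most $\varepsilon/6$. Take $\Gamma$ and $Y_*$ from Proposition 5.3. The columns of $Y_*$ lie in $\mathbf A\mathcal B_1\subseteq\mathbf A\mathcal Z_1$. By Lemmas 4.3 and 5.2, an even number of steps maps $X_h$ to $Y_*$.

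Compose these steps, $\Gamma^{2k}$ with $k\ge1$, and the decoder. By Proposition 5.3 and Lipschitz continuity, there is $\delta_0>0$, independent of $k$, with the following property. If the output of each step and of $\varphi_{\rm out}$ is perturbed by at most $\delta_0$, the result is within $\varepsilon/3$ of $f$ on every grid input.

*Rounding.* Fix an integer $J$. For $i=1,\dots,J$, let $Q_i\colon\mathbb R\to\mathbb R$ be the continuous function that fixes $h\mathbb Z$, increases linearly by $h$ on each interval

$$\big(jh+(i-1)h/J,\ jh+ih/J\big),\qquad j\in\mathbb Z,$$

and is constant between these intervals. Then $|Q_i(x)-x|\le h$, and $Q_i(x)\in h\mathbb Z$ unless $x$ lies in one of the intervals. The intervals for different $i$ are disjoint. For each input in $K$, the matrix $Q_i(X)$ is therefore a grid input for all but at most $n_{\max}d$ indices $i$, where $n_{\max}$ is the size of the largest graph.

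Shallow maps with a continuous non-polynomial activation approximate every continuous function uniformly on compact sets (Leshno et al., 1993). Our $\sigma$ is not a polynomial, since it is Lipschitz and not affine. Make $J$ copies of the grid network. In copy $i$, replace each shallow map $\varphi$ of the first step by a shallow approximation of $\varphi\circ Q_i$, with an error of at most $\delta_0/2$ in the output of that step on $K$. Run the copies in parallel and average their outputs.

Allow further perturbations of size $\delta_0/2$ in every step and in $\varphi_{\rm out}$. If $Q_i(X)$ is a grid input, copy $i$ is within $2\varepsilon/3$ of $f(X)$. The error of every other copy is at most a constant $C'$ that is independent of $J$ and $k$, because $\varphi_{\rm out}$ is bounded. For $J\ge3n_{\max}dC'/\varepsilon$, the average has error at most $\varepsilon$. All representations are bounded by the second property in Proposition 5.3.

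*Norms.* The weight matrix between consecutive applications of $\Gamma$ is block diagonal with blocks $VU$, so its norm is below $s$. This is the distinguished layer. Starting from the readout and moving backwards, duplicate the neurons of each layer until its outgoing matrix has norm below $s$. Use one common factor for the hidden layers of all applications of $\Gamma$. By (2), this leaves the norm of the distinguished layer unchanged. Only $W_0$ can remain large, and it does not depend on $k$.

Only finitely many distinct matrices occur. For small $\delta$, perturbing each $H^l$ by $\delta$ therefore perturbs the output of each step and of $\varphi_{\rm out}$ by at most $\delta_0/2$. ∎

Condition (b) does not involve $\sigma$, so all our activations have the same expressive power at unbounded depth. By (c), the required numerical precision does not grow with the depth. The width is also independent of the depth, although our construction makes it very large.

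The theorem also measures the benefit of a second computational graph. For the aggregations $(I,A)$, all gains are at least $1$ and every stable pair has $\mathcal C_0=\mathcal C_1$. Every $s>1$ then gives the full power of weighted color refinement. Now use $A$ alone, and suppose that it is invertible with no pair of eigenvalues $\pm\mu$ across the family. Then $A$ is a function of $G$, so (F) again gives $\mathcal C_0=\mathcal C_1$. The same class of functions is reached once $s$ exceeds the reciprocal of the smallest gain. In this case, a root weight can lower the required norm, but it adds no functions.

## 6 A Sharp Threshold for the GCN

*The condition $s\lambda<1$ is sharp for collapse on every connected, non-complete graph. On almost every graph, crossing it gives universality.*

In this section, the family is a single connected graph with mean aggregation $P$, and $\lambda<1$ is the second largest eigenvalue modulus of $P$. For ReLU, positive homogeneity relates this to symmetric normalization:

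$$\operatorname{ReLU}\big(A_{\rm sym}D^{1/2}HW\big)=D^{1/2}\operatorname{ReLU}(PHW).\tag{3}$$

We call a matrix *node-constant* if all its rows are equal. Every layer with aggregation $P$ preserves this property.

### 6.1 Avoiding Rank Collapse

**Corollary 6.1 (Rank collapse does not extend to ReLU).** Let the graph be connected and not complete, and let $s>1/\lambda$. There are a square matrix $W$ with $\|W\|<s$ and a non-empty open set of matrices $X^0$ for which the sequence

$$X^k=\operatorname{ReLU}(A_{\rm sym}X^{k-1}W)$$

is bounded and its second singular value has a positive lower limit.

*Proof.* The graph is not complete, so $P$ has rank at least two and $\lambda>0$. Since $P^2X$ has columns in $\mathcal Z_0$, fact (F) shows that $\Pi X$ has columns in $\mathcal S_0$. Thus $f(X)=\Pi X$ is $(s,0)$-admissible. Apply Theorem 5.4(c) with small $\varepsilon$ to one input, an eigenvector with eigenvalue $\pm\lambda$.

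Let $W',b$ be the parameters of the distinguished layer. Its perturbed orbits, started near the state that enters this layer, are bounded. They also keep a positive distance from the node-constant matrices. Indeed, the remaining layers, with at most one more repetition for parity, form a Lipschitz map that preserves node-constant matrices, and its output is close to a non-constant eigenvector.

To remove the bias, append a channel whose entries lie in $(a(1-\delta'),a(1+\delta'))$, and set

$$W=\begin{pmatrix}W'&0\\ b^\top/a&1\end{pmatrix}.$$

Since $s>1$, we have $\|W\|<s$ for large $a$. The new channel stays in its interval and converges to a positive constant vector. For small $\delta'$, it supplies the bias up to a permitted perturbation. A limit point of rank at most one would be node-constant, which we have excluded. Equation (3) transfers the claim to $A_{\rm sym}$. ∎

For $\|W\|<1/\lambda$, the second singular value tends to zero by the theorem of Oono and Suzuki (2020). The threshold is therefore exact.

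### 6.2 Universality on Almost Every Graph

**Definition 6.2 (Rigid graph).** A connected graph on $n\ge2$ nodes is *rigid* if:

1. $P$ is invertible.
2. Its only stable pairs are $(\mathbb R\mathbf 1,\mathbb R\mathbf 1)$ and $(\mathbb R^n,\mathbb R^n)$.
3. If permutations $\alpha,\beta$ satisfy $\hat A_{\alpha(v)\beta(u)}=\hat A_{vu}$ for all $v,u$, then both are the identity.

The third condition excludes non-trivial two-fold automorphisms in the sense of Lauri et al. (2011).

**Theorem 6.3 (Three regimes).** On a rigid graph and for either parity, conditions (a) to (c) of Theorem 5.4 hold exactly for the following targets:

- the constant targets, if $s<1$;
- the targets with node-constant output on every input, if $1<s<1/\lambda$;
- the targets with node-constant output on every node-constant input, if $s>1/\lambda$.

*Proof.* For $s<1$, we have $\Pi=0$. As $P\mathbf 1=\mathbf 1$, all nodes of all inputs are equivalent.

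Let $s>1$, and first consider a single input. If $X$ is node-constant, then $\mathcal Z_p=\mathcal B_p=\mathbb R\mathbf 1$. Otherwise $PX$ is not node-constant, and rigidity gives $\mathcal Z_p=\mathbb R^n$. Then $\mathcal S_p$ is the range of $\Pi$. Thus $\mathcal B_p=\mathbb R\mathbf 1$ for $s\lambda<1$, and $\mathcal B_p=\mathbb R^n$ for $s\lambda>1$.

It remains to separate two inputs $X\ne X'$. Call a node of their union *$p$-mixed* if its class in $\mathcal Z_p$ meets both copies of the graph. Suppose $v$ shares its class in $\mathcal Z_p$ with a node $w$ of the other copy. Let $u$ equal $v$ or be adjacent to it, and let $C$ be the class of $u$ in $\mathcal Z_{p+1}$. Stability gives $(P\mathbf 1_C)_w=(P\mathbf 1_C)_v>0$, so $u$ is $(p+1)$-mixed. By connectivity, all nodes are then mixed for both parities.

The two copies therefore have the same number of classes, which is $1$ or $n$. If it is $1$, then $PX=PX'$. If it is $n$, the classes of $\mathcal Z_1$ and $\mathcal Z_0$ define bijections $\alpha$ and $\beta$ between the copies. Stability gives $P_{\alpha(v)\beta(u)}=P_{vu}$, so both are the identity and again $PX=PX'$. Both cases contradict $X\ne X'$.

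Hence no node is mixed, and the indicator of one copy lies in $\mathcal Z_p$. It has gain $1$, so it lies in $\mathcal S_p$ and separates the inputs. This identifies the admissible targets. In the third regime, the stated condition is necessary for (a) even when $1/s$ is a gain, because every network satisfies it. ∎

**Theorem 6.4 (Almost every graph is rigid).** For fixed $\theta\in(0,1)$, the Erdős–Rényi graph $\mathcal G(n,\theta)$ is rigid with probability tending to one.

*Proof.* With probability tending to one, the graph is connected and all degrees are at least $\theta n/2$.

For invertibility, we use Costello et al. (2006, Theorem 6.5 in the arXiv version). Let a symmetric matrix have independent entries on and above the diagonal. If each off-diagonal entry takes any given value with probability at most a fixed constant below one, the matrix is invertible with probability tending to one. There is no condition on the diagonal, so this applies to $\hat A$.

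Write $\bar\theta=\max(\theta,1-\theta)$, $d(v,C)=\sum_{u\in C}\hat A_{vu}$, and $d(v)=D_{vv}$. When $P$ is invertible, the two members of a stable pair have the same number $k$ of classes. For each class $C$ of $\mathcal C_0$, the ratio $d(v,C)/d(v)$ is constant on the classes of $\mathcal C_1$. We exclude $2\le k\le n-1$ in two cases.

**Few classes.** Let $2\le k\le n^{1/3}$. Some class $C$ has $1\le|C|\le n/2$, and its ratios lie in a set of at most $n^{1/3}$ fractions. There are $e^{O(n)}$ choices for $C$ and this set.

Fix a choice and a node $u\in C$. Reveal the edges at $u$. Unless the degree bound fails, let $T$ consist of the first $\lfloor\theta n/4\rfloor$ neighbors of $u$ other than $u$. The set $T'$ of nodes outside $C\cup T$ has size at least $n/4$. Reveal all edges except those between $T$ and $T'$.

For each $v\in T$, the numerator $d(v,C)$ is now known and positive, so each fraction permits at most one value of $d(v)$. The unrevealed parts of these degrees are independent binomial variables with point probabilities $O(n^{-1/2})$. The probability that all ratios lie in the chosen set is at most $O(n^{-1/6})^{|T|}=e^{-\Omega(n\log n)}$. A union bound finishes this case.

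**Many classes.** Let $n^{1/3}<k<n$, and put $j=n-k$ and $t=\lceil j/6\rceil$. Represent each class of $\mathcal C_0$ by its smallest node. The classes of $\mathcal C_1$ contain at least $j/2$ disjoint pairs of nodes. Among these, the $t$ pairs with the fewest representatives contain at most $k/2$ of them. Indeed, either $t$ is at most half the number of pairs, or there is only one pair.

There are at most $n^{2j}$ choices for $\mathcal C_0$, and at most $n^{4t}$ choices for the $t$ pairs and the degrees of their nodes. Fix them, treating the degrees as prescribed numbers. For each pair $(v,v')$ and each representative $u$ outside the pairs, leave the edge $\{v,u\}$ unrevealed. Reveal all other edges.

For the class $C$ of $u$, the equation $d(v,C)/d(v)=d(v',C)/d(v')$ involves only this one unrevealed edge and determines it. All equations hold with probability at most $\bar\theta^{\,tk/2}$. The total probability is at most

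$$\sum_{j\ge1}\big(n^{16}\,\bar\theta^{\,n^{1/3}/2}\big)^{\lceil j/6\rceil}=o(1).$$

**Permutations.** Since $\hat A$ is symmetric, we may assume that $\alpha$ moves $j\ge1$ nodes and $\beta$ moves at most $j$. There are at most $n^{2j}$ such pairs. Consider the equations $\hat A_{\alpha(v)\beta(u)}=\hat A_{vu}$ with $\alpha(v)\ne v$ and $u\notin\{v,\alpha(v),\beta^{-1}\alpha(v)\}$.

There are at least $j(n-3)$ of them. Each equates two distinct edge variables, and each variable occurs in at most four equations. At least $j(n-3)/7$ equations therefore have pairwise disjoint variables, and each holds with probability at most $\bar\theta$. Finally, $\sum_{j\ge1}n^{2j}\,\bar\theta^{\,j(n-3)/7}=o(1)$. ∎

On a compact set without node-constant inputs, every continuous function is the restriction of a target from the third regime. On such sets and for almost every graph, a deep GCN with one computational graph and $s\lambda>1$ can therefore approximate any continuous model. This includes multi-relational MPNNs and graph transformers.

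## 7 Attaining the Threshold With Five Channels

*On finite data, the optimal growth of the weights is attained at constant width.*

Let $\sigma=\operatorname{ReLU}$ and $r=1$. Fix a finite set of inputs with $N$ nodes in total, and assume that its aggregation matrix $A$ is invertible. For $x\in\mathbb R^N$, let $\mathcal E(x)$ be the sum of all spaces $A^{2k}\langle x\rangle$ and $A^{2k+1}\langle Ax\rangle$ with $k\ge0$.

**Lemma 7.1 (Narrow moves).** For every $e\in\mathcal E(x)$ and every even $L\ge6N^3$, a composition of $L$ steps with at most five neurons each maps $x$ to $e$. If $x$ is a combination of eigenvectors with gains at least $\kappa$, the product of the costs can be made $O(\kappa^{-L})$ as $L\to\infty$.

*Proof.* For $j$ of fixed parity, a linear functional of $A^ju$ is an exponential sum in $j$ with at most $N$ positive bases. By Rolle's theorem, it vanishes identically or has fewer than $N$ zeros. Applying this to the differences of entries of $A^jx$ shows that

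$$\langle A^jx\rangle\supseteq\langle A^{j\bmod2}x\rangle\tag{4}$$

for all but at most $N^3/2$ exponents of each parity.

For $1\le i\le6N^3$, call the indicators of the upper level sets of $A^{L-i}x$ the *level vectors* for $i$. They span $\langle A^{L-i}x\rangle$. We choose distinct indices $i$ and level vectors $\chi_i$ one at a time, keeping the vectors $A^i\chi_i$ independent, until their span contains $\mathcal E(x)$.

If it does not yet do so, take a functional $\xi$ that vanishes on the span but not on $\mathcal E(x)$. For some parity $p$ and some $u\in\langle A^px\rangle$, the sequence $\xi(A^iu)$ with $i\equiv p$ is not identically zero. Among the $3N^3$ indices of this parity, fewer than $N$ are zeros, fewer than $N$ are used, and at most $N^3/2$ violate (4) for $j=L-i$. Any remaining index has a level vector with $\xi(A^i\chi_i)\ne0$. The process thus ends with a representation $e=\sum_ic_iA^i\chi_i$.

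In the first $L-6N^3$ steps, apply $y\mapsto A(\sigma(\beta+y)-\sigma(\beta-y))/2$ with sufficiently large biases $\beta$. Each of these steps computes $Ay$ at cost $1$.

In the remaining steps, carry the propagated vector $y$ and an accumulator $z$ that starts at zero. Three neurons $\sigma(y+\beta)$, $\sigma(z+\beta)$, and $\sigma(\beta)$ pass both on. Let $\tau>0$ be at most every non-zero gap between entries of $A^{L-i}x$, for all $i\le6N^3$. When $y=A^{L-i}x$ for a chosen index $i$, two more neurons compute

$$\sigma(y-\zeta+\tau)-\sigma(y-\zeta)=\tau\chi_i,$$

where $\zeta$ is the smallest entry of $y$ on the level set. Add $c_i\tau\chi_i$ to $z$ before aggregating. The final accumulator is $\tau e$, and the last step divides it by $\tau$.

For large even $L$, each exponential sum is dominated by its leading term. The ordering of the entries of $A^{L-i}x$ then no longer depends on $L$, so the same $\chi_i$ and $c_i$ can be used for all these depths. All non-zero gaps are at least a constant times $\kappa^L$. The product of the costs is therefore $O(1/\tau)=O(\kappa^{-L})$. ∎

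**Theorem 7.2 (Optimal weight growth at width five).** Let $y\in\mathbb R^N$ be node labels, and fix a parity $p$. Suppose that $s_*=\inf\{s:y\in\mathcal B_p\}$ is positive and finite, where $\mathcal B_p$ is formed with the bound $s$. Then networks of width five fit $y$ exactly at every depth $L\ge24N^4$ of parity $p$, with

$$\prod_{l=0}^{L+1}\|W_l\|=O(s_*^L).$$

Networks of any width that fit $y$ at these depths have product $\Omega(s_*^L)$. The constants depend on the data but not on $L$.

*Proof.* The spaces $\mathcal B_p$ increase with $s$ and change only just after reciprocals of gains. Thus $\kappa=1/s_*$ is a gain, and $y\notin\mathcal B_p$ at $s=s_*$. Proposition 4.4 at this value has $\nu=\kappa$ and gives the lower bound.

For the upper bound, let $(\mathcal C_0,\mathcal C_1)$ be the smallest stable pair with $x\in\mathcal C_0$. We claim that fewer than $2N$ moves from Lemma 7.1 lead from $x$ to any vector of $\mathcal C_0$.

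A generic $x'\in\mathcal E(x)$ satisfies $\langle x'\rangle=\langle\mathcal E(x)\rangle\supseteq\langle x\rangle$ and $\langle Ax'\rangle=\langle A\mathcal E(x)\rangle\supseteq\langle Ax\rangle$. Move to $x'$ as long as one of these inclusions is strict, which happens at most $2N-2$ times. At the end,

$$\mathcal E(x)=\langle x\rangle,\qquad A\langle x\rangle\subseteq\langle Ax\rangle,\qquad A\langle Ax\rangle\subseteq\langle x\rangle .$$

So $(\langle x\rangle,\langle Ax\rangle)$ is stable and $\mathcal E(x)\supseteq\mathcal C_0$. One more move proves the claim.

Now take $s$ slightly above $s_*$. Start from a generic linear combination $x$ of the columns of $X$, so that $\langle x\rangle=\langle X\rangle$. By the claim, we reach a vector $x_1\in\mathcal S_0$ with $\langle x_1\rangle=\langle\mathcal S_0\rangle$. From $x_1$, we reach any vector of $\mathcal B_0$. For $p=0$, we go to $y$. For $p=1$, we go to $A^{-1}y=G^{-1}Ay\in\mathcal B_0$ and aggregate once more. A final shallow map with two neurons outputs the result.

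Give every move $6N^3$ steps, except the first move from $x_1$, which takes all remaining steps. This is possible for $L\ge24N^4$. Since $x_1$ involves only gains of at least $\kappa$, the product of the costs is $O(\kappa^{-L})$. This product bounds the product of the weight norms. ∎

Unlike the networks of Theorem 5.4, these narrow networks come with no guarantee against noise.

## 8 Conclusion and Future Work

### 8.1 Conclusion

For Research Question 1, the functions representable at unbounded depth are exactly those that pass the spectral refinement test. Depth removes the distinctions that cannot be recovered from components with gain above $1/s$. Every other distinction can be kept indefinitely at fixed precision.

For Research Question 2, no change of architecture is needed for representation on almost every graph. Above the threshold $s\lambda=1$, the GCN is universal up to the restriction on node-constant inputs.

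### 8.2 Future Work

The most important remaining question is whether training can find such weights. Keriven (2025) identifies obstacles in the backward pass that our results do not remove. It is also open how small the robust networks of Theorem 5.4 can be, and what happens for general activations when $1/s$ equals a gain. Directed graphs and attention require new ideas, since our argument relies on a fixed orthogonal spectral decomposition.
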